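\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newcommand{\SPAN}{\mathrm{P}_{\mathrm{spanning\ tree}}}
\newcommand{\nnegrk}{\operatorname{rank}_+}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\sock}{\operatorname{sock}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Spanning tree polytopes of minor-free graphs can require\\ extended formulations of superlinear size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extension complexity of a polytope is the least number of inequalities in a linear system that projects onto it. For the spanning tree polytope of an $n$-vertex planar graph this number is $O(n)$. Faenza, Fiorini, Grappe and Tiwary asked whether the same holds for all graphs that exclude a fixed minor, and Fiorini, Huynh, Joret and Pashkovich conjectured that it does. We show that it does not, even if polylogarithmic factors are allowed. For every large $n$, we construct an $n$-vertex graph with no $K^{29}$ minor whose spanning tree polytope has extension complexity at least $n\cdot 2^{\Omega(\sqrt{\log n})}$. The graph is planar except for short edges added along one face. The proof hides three disjoint trees along that face, in such a way that a rank-one term of a nonnegative factorization can hardly tell them apart. The corresponding conjecture for graphs on a fixed surface is not settled here.
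\end{abstract}

\section{Introduction}

An \emph{extended formulation} of a polytope $P$ is a system of linear equations and inequalities whose solution set projects onto $P$. Its \emph{size} is the number of inequalities, and the \emph{extension complexity} $\xc(P)$ is the least possible size. A standard example is the spanning tree polytope $\SPAN(G)$ of a connected graph $G$ with $n$ vertices and $m$ edges. It can have exponentially many facets~\cite{Edmonds}, but Wong~\cite{Wong} and Martin~\cite{Martin} gave formulations of size $O(nm)$. When $G$ is planar, Williams~\cite{Williams} reduced the size to $O(n)$.

Faenza, Fiorini, Grappe and Tiwary~\cite{FGGT} showed that extended formulations correspond to randomized communication protocols that compute the slack matrix in expectation. In their protocol for spanning trees, Alice holds a vertex set and Bob holds a tree. Alice names a root and Bob names an edge, which accounts for the two factors of $nm$. They deduced a bound of $O(n^2)$ for graphs excluding a fixed minor, and asked whether Williams' linear bound holds for all such graphs. Fiorini, Huynh, Joret and Pashkovich~\cite[Conjecture~2]{FHJP} conjectured a positive answer.

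There was good evidence for this. A linear bound holds for graphs of bounded treewidth~\cite{KKT}, and for graphs that become planar when a bounded number of vertices are deleted~\cite{FHJP}. The bound $O(n^{3/2})$ was proved for graphs on a fixed surface in~\cite{FHJP}, and for every proper minor-closed class by Aprile, Fiorini, Huynh, Joret and Wood~\cite{AFHJW}.

Lower bounds beyond the dimension are very recent. Pelleriti and Pokutta~\cite{PP} proved a bound of $\Omega(n^3/\log^7 n)$ for the complete graph $K^n$, and derived superlinear bounds for sparse graphs with large complete minors. In a proper minor-closed class the complete minors have bounded order, so this transfer gives only a constant. To our knowledge, no superlinear lower bound was known in any such class.

\paragraph{Our contribution} We answer the question of~\cite{FGGT} in the negative and disprove Conjecture~2 of~\cite{FHJP}. Throughout, $\lg$ is the binary logarithm.

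\begin{theorem}\label{thm:main}
There is a constant $\delta>0$ such that, for every sufficiently large $n$, some connected $n$-vertex graph $G$ with no $K^{29}$ minor satisfies
\[
\xc(\SPAN(G))\geqslant n\cdot 2^{\delta\sqrt{\lg n}}.
\]
The graph $G$ arises from a plane graph by taking a path on the outer face and joining any two of its vertices that are at distance at most $8$ along the path.
\end{theorem}

Thus no bound of the form $n(\lg n)^{O(1)}$ holds for $K^{29}$ minor-free graphs. In the language of graph minors, the added edges form a single vortex of bounded width. The proof has two parts.

\begin{itemize}
\item \emph{Hiding.} We run three disjoint random trees, called \emph{sheets}, along the vortex. Bob knows the sheets, and Alice receives large subtrees of two of them. The sheets pass through many bottlenecks of constant size, where one would expect the players to be able to identify Alice's sheets cheaply. We show that they cannot. A construction with $d$ levels multiplies the size by $2^{O(d^2)}$ and reduces the relevant correlation to $2^{-\Omega(d)}$. This is the origin of the exponent $\sqrt{\lg n}$.

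\item \emph{Paying twice.} Bob links his sheets by two paths, each at a random position in a large grid. We define three inputs for Alice, all of slack $1$. The first cuts one of the paths, the second cuts the other, and the third cuts both. In a small factorization, the terms that pay for the first input and those that pay for the second must also pay, almost in full, for the third. Together they exceed its slack.
\end{itemize}

Comparing the weights that a rank-one term gives to several distributions is the approach of Razborov~\cite{Razborov} and Rothvo\ss~\cite{Rothvoss}. Our sheets form a random lift in the sense of Amit and Linial~\cite{AL}, and the grids carry a two-dimensional version of the usual fooling set for the greater-than function~\cite{KN}.

Section~\ref{sec:prelim} collects the tools. The hiding part occupies Sections~\ref{sec:trees} and~\ref{sec:graph}, and Section~\ref{sec:lb} proves the lower bound.

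\section{Preliminary definitions and results}\label{sec:prelim}

\subsection{The slack matrix}

The \emph{nonnegative rank} $\nnegrk(S)$ of a nonnegative matrix $S$ is the least number of nonnegative rank-one matrices that sum to $S$. The \emph{slack matrix} of a polytope records the slack of each vertex in each facet-defining inequality.

\begin{theorem}[Yannakakis~\cite{Yannakakis}]\label{thm:Y}
The extension complexity of a polytope of dimension at least $1$ equals the nonnegative rank of its slack matrix.
\end{theorem}

Let $G=(V,E)$ be a connected graph that is not a tree. The polytope $\SPAN(G)$ is the convex hull of the characteristic vectors of its spanning trees. For nonempty $U\subseteq V$, let $E[U]$ be the set of edges with both ends in $U$. For a forest $F\subseteq E$, put
\[
S(U,F):=|U|-1-|F\cap E[U]|.
\]
This is the number of components of the graph $(U,F\cap E[U])$, minus one. We think of $U$ as Alice's input and of $F$ as Bob's.

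\begin{lemma}\label{lem:forest}
$\nnegrk(S)\leqslant \xc(\SPAN(G))+|E|$.
\end{lemma}
\begin{proof}
Extend each forest $F$ to a spanning tree $T_F$. Then $S(U,F)=S(U,T_F)+|(T_F\setminus F)\cap E[U]|$. The second summand has nonnegative rank at most $|E|$. The first is the slack of $T_F$ in the valid inequality $x(E[U])\leqslant |U|-1$. On a polytope of positive dimension, the slack of a valid inequality is a nonnegative combination of facet slacks, so Theorem~\ref{thm:Y} applies.
\end{proof}

A \emph{term} is a pair $(\alpha,\beta)$, where $\alpha$ maps nonempty vertex sets to $[0,1]$, $\beta$ maps forests to $[0,2]$, and $\alpha(U)\beta(F)=0$ whenever $S(U,F)=0$.

\begin{lemma}\label{lem:terms}
Let $r=\nnegrk(S)$. There are terms $(\alpha_j,\beta_j)$, $j=1,\dots,R$, with $R\leqslant r\lceil\lg(10r|V|)\rceil$, such that $\sum_j\alpha_j(U)\beta_j(F)$ is always at most $S(U,F)$, and is at least $0.9$ whenever $S(U,F)=1$.
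\end{lemma}
\begin{proof}
Write $S(U,F)=\sum_{j=1}^r A_j(U)B_j(F)$ with nonnegative factors and $\max A_j=1$. Then $B_j\leqslant|V|$. For $0\leqslant i<\lceil\lg(10r|V|)\rceil$, let $\alpha_{j,i}$ equal $2^iA_j$ where $2^{-i-1}<A_j\leqslant 2^{-i}$, and $0$ elsewhere. Let $\beta_{j,i}=\min\{2^{-i}B_j,2\}$. The products $\alpha_{j,i}\beta_{j,i}$ sum to at most $S$, so these pairs are terms. If $S(U,F)=1$ and $\alpha_{j,i}(U)>0$, then $2^{-i}B_j(F)\leqslant 2A_j(U)B_j(F)\leqslant2$. On such entries we therefore lose only the summands with $A_j(U)\leqslant 1/(10r|V|)$, and they total at most $0.1$.
\end{proof}

\subsection{Functions of independent variables}

All our probability spaces are finite, and $\|X\|:=(\E X^2)^{1/2}$. We use two standard facts.

The first is the \emph{orthogonal decomposition}~\cite{ES}. A function $h$ of independent variables $X_1,\dots,X_m$ is uniquely a sum $\sum_{J\subseteq[m]}h_J$, where $h_J$ depends only on the variables indexed by $J$ and has mean zero in each of them. Functions with these properties for different sets $J$ are orthogonal. We have $h_\varnothing=\E h$, and $h_J=0$ if $J$ contains a variable on which $h$ does not depend.

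The second is \emph{tensorization}, as in Witsenhausen~\cite{Wits}. Let the pairs $(X_i,X_i')$ be independent of one another. Let $\mathcal L_i$ be a linear space of functions of $X_i$ such that $\|\E[h\mid X'_i]\|\leqslant\rho_i\|h\|$ for $h\in\mathcal L_i$. Then
\[
\|\E[h\mid X_1',\dots,X_m']\|\leqslant\rho_1\cdots\rho_m\|h\|\qquad\text{for } h\in\mathcal L_1\otimes\dots\otimes\mathcal L_m,
\]
because operator norms multiply under tensor products.

\section{Random trees on a line}\label{sec:trees}

We construct a random tree $\cB$, known to Bob, and a random subtree $\cA$, known to Alice. Their purpose is Proposition~\ref{prop:node}: a function of $\cA$ that requires one fixed node to be present is almost uncorrelated with what Bob knows.

\subsection{The construction}

Fix integers $d\geqslant1$, $b\geqslant2$ and $L\geqslant1$. Put $W:=(8b^2)^d$ and $N:=Lb^2W$. The elements of $[N]$ are \emph{points}. For $0\leqslant i\leqslant d$, cut $[N]$ into intervals of length $(8b^2)^i$, the \emph{hubs} of level $i$. A hub of level $i\geqslant1$ contains $8b^2$ hubs of level $i-1$, its \emph{children}. We split them from left to right into \emph{cells} $1,\dots,8$ of $b^2$ children each. Likewise, we split the hubs of level $d$ into $L$ \emph{top cells} of $b^2$ consecutive hubs each.

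Two consecutive hubs of level $i\geqslant1$ are \emph{neighbors} if $i=d$ or if they are children of the same hub. We give every hub of positive level two formal symbols, its \emph{left gap} and its \emph{right gap}. If $H$ and $H'$ are neighbors, with $H$ on the left, then the right gap of $H$ is the left gap of $H'$. Apart from this, all gaps are distinct.

Choose the following variables independently and uniformly:
\begin{itemize}
\item for each hub $H$ of positive level, a \emph{center} $c(H)\in\{3,6\}$;
\item for each gap $\gamma$, a kind $\theta_\gamma\in\{\text{inner},\text{outer}\}$ and a bit $e_\gamma$;
\item for each gap or top cell $\gamma$, a map $\varphi_\gamma:[b]\to[b]$ and an index $j_\gamma\in[b]$.
\end{itemize}
Let $\Theta_\gamma=\{\theta_\gamma\}$ if $e_\gamma=0$, and $\Theta_\gamma=\{\text{inner},\text{outer}\}$ if $e_\gamma=1$. Identify $[b]\times[b]$ with $[b^2]$ once and for all. The numbers $(j,\varphi_\gamma(j))$, $j\in[b]$, are \emph{selected} at $\gamma$, and $(j_\gamma,\varphi_\gamma(j_\gamma))$ is the \emph{main number} of $\gamma$. Bob's information $\omega_0$ consists of all centers, all kinds $\theta_\gamma$, and all main numbers.

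\paragraph{Arcs and taps} The \emph{socket} of a hub of level $0$ is its only point. The socket $\sock(H)$ of a hub of positive level is the socket of the first child in its cell $c(H)$.

Let $H$ and $H'$ be neighbors with common gap $\gamma$, with $H$ on the left, and let $x\in[b^2]$. The \emph{inner arc} number $x$ of $\gamma$ joins the socket of the $x$th child from the left in cell $8$ of $H$ to the socket of the $x$th child from the right in cell $1$ of $H'$. The \emph{outer arc} number $x$ is defined in the same way, using cell $c(H)+1$ of $H$ and cell $c(H')-1$ of $H'$. The \emph{main arc} of $\gamma$ is the arc of kind $\theta_\gamma$ that has the main number.

A top cell has $b^2$ \emph{taps}. Tap number $x$ stands at the socket of its $x$th hub, and the \emph{main tap} is the one with the main number. An arc or tap is \emph{selected} if its number is. One should picture an arc as a curve above the line and a tap as a vertical ray.

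\paragraph{Bob's tree} The nodes of $\cB$ are the points, the arcs and the taps. Consecutive points in the same hub of level $1$ are adjacent. Each arc is adjacent to its left end, and each main arc also to its right end. Each tap is adjacent to the point where it stands. We identify an arc by its pair of ends and a tap by its location, and let $\cN$ be the set of all nodes that occur in some outcome.

\paragraph{Alice's subtree} Let $H$ be a hub with left gap $\gamma$ and right gap $\gamma'$. Its \emph{window} is an interval of cells. It starts at cell $1$ if $\text{inner}\in\Theta_\gamma$, and at $c(H)-1$ otherwise. It ends at cell $8$ if $\text{inner}\in\Theta_{\gamma'}$, and at $c(H)+1$ otherwise. All hubs of level $d$ are \emph{active}, and a child of $H$ is active if $H$ is active and the child lies in its window. The set $\cA$ consists of the active points, the selected taps, and, for each gap $\gamma$ between two active neighbors, the selected arcs of $\gamma$ whose kind is in $\Theta_\gamma$. Note that $\cA$ does not depend on the indices $j_\gamma$.

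\begin{lemma}\label{lem:tree}
In every outcome the following hold.
\begin{enumerate}
\item[(a)] $\cB$ is a tree. It is determined by $\omega_0$, and so are the main taps.
\item[(b)] $\cA$ induces a subtree of $\cB$ that contains all main taps.
\item[(c)] The closed intervals spanned by two arcs are disjoint, or nested with distinct ends. Each such interval has length less than $2W$ and contains no tap.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By induction on the level, the points and arcs inside a hub induce a tree. At level $1$ it is a path. At higher levels, the trees of consecutive children are joined by exactly one main arc, and the other new arcs are leaves. The same applies to the sequence of hubs of level $d$, and taps are leaves. The definitions of $\cB$ and of the main taps involve only $\omega_0$.

(b) The window of $H$ always contains the cells $c(H)-1$, $c(H)$ and $c(H)+1$. Hence the socket of an active hub is active, and so are both ends of every arc in $\cA$. The active children of a hub are consecutive, and the main arc between two active neighbors belongs to $\cA$. The induction in (a) therefore applies to $\cA$. Main taps are selected.

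(c) An arc between neighbors $H,H'$ of level $i$ lies strictly between $\sock(H)$ and $\sock(H')$. Its interval thus contains no socket of a hub of level $i$ or higher. Taps, and the ends of arcs of higher level, are located at such sockets. Arcs of different gaps of level $i$ span disjoint intervals, and arcs of one gap are strictly nested. Finally, $|H\cup H'|\leqslant2W$.
\end{proof}

\subsection{No single node is informative}

\begin{proposition}\label{prop:node}
There is an absolute constant $\rho\in(0,1)$ with the following property. Put
\[
\varepsilon:=\rho^d+(2d+1)\sqrt{2/b}.
\]
If $\lambda\in\cN$ and $f$ is a real function of $\cA$ that vanishes unless $\lambda\in\cA$, then $\|\E[f\mid\omega_0]\|\leqslant\varepsilon\|f\|$.
\end{proposition}
\begin{proof}
We first treat selected numbers. Fix $\gamma$ and a number $x=(j,j')$. Let $X$ be a random variable that does not depend on $j_\gamma$ and vanishes unless $x$ is selected at $\gamma$. Given $\omega_0$, this event has probability at most $1/b+\mathbf 1[j_\gamma=j]$. By the Cauchy--Schwarz inequality,
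\begin{equation}\label{eq:select}
\|\E[X\mid\omega_0]\|^2\leqslant\E\big[(1/b+\mathbf 1[j_\gamma=j])X^2\big]=\frac2b\|X\|^2 .
\end{equation}
The ends of an arc determine its gap and its number, and the location of a tap determines its top cell and its number. So \eqref{eq:select} proves the proposition when $\lambda$ is an arc or a tap.

Next we define $\rho$. Consider one hub, with center $c$ and gaps $\gamma,\gamma'$. Its \emph{view} consists of $\Theta_\gamma$ and $\Theta_{\gamma'}$, together with $c$ if at least one of these sets contains ``outer''. The view determines the window. Fix a cell $\kappa\in[8]$, and let $h$ be a function of the view that vanishes whenever the window misses $\kappa$. Suppose that $\|\E[h\mid c,\theta_\gamma,\theta_{\gamma'}]\|=\|h\|$. Then $h$ is a function of $(c,\theta_\gamma,\theta_{\gamma'})$, and we argue as follows.
\begin{itemize}
\item If $e_\gamma=e_{\gamma'}=1$, the view does not depend on the kinds. So $h$ is a function of $c$.
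\item If $e_\gamma=e_{\gamma'}=0$ and both kinds are inner, the view does not depend on $c$. So $h$ is constant.
\item If $e_\gamma=e_{\gamma'}=0$ and both kinds are outer, the window is $\{2,3,4\}$ or $\{5,6,7\}$, according to $c$. One of these misses $\kappa$, so $h=0$.
\end{itemize}
This probability space has $32$ elements and involves none of the parameters. By compactness there is $\rho\in(0,1)$ such that, for all $\kappa$ and all such $h$,
\begin{equation}\label{eq:local}
\|\E[h\mid c,\theta_\gamma,\theta_{\gamma'}]\|\leqslant\rho\|h\|.
\end{equation}

Now let $\lambda$ be a point, and let $H_i$ be the hub of level $i$ that contains it. For $1\leqslant i\leqslant d$ and each gap of $H_i$, an arc of that gap with an end in $H_{i-1}$ can have only one number, fixed by the place of $H_{i-1}$ in its cell. Consider the $2d$ events that these numbers are selected, and the event that the tap of $H_d$ is selected. Write $f=f_0+f_1+\dots+f_{2d+1}$, where $f_0$ is the restriction of $f$ to the case that none of the events occurs, and $f_l$ is its restriction to the case that the $l$th is the first to occur. For $l\geqslant1$, \eqref{eq:select} gives $\|\E[f_l\mid\omega_0]\|\leqslant\sqrt{2/b}\,\|f\|$.

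To bound $f_0$, fix all variables except the centers of $H_1,\dots,H_d$ and the variables $\theta_\gamma,e_\gamma$ of their gaps. This decides the $2d+1$ events, and we may assume that none occurs. The center $c(H_i)$ enters the definition of $\cA$ in three places: in the window of $H_i$, in the outer arcs at the gaps of $H_i$, and in the sockets of $H_i,\dots,H_d$. In the first two it matters only when it is part of the view of $H_i$. The third is irrelevant, since no selected arc or tap uses one of these sockets. Hence $f_0$ is a function of the views of $H_1,\dots,H_d$. It vanishes unless, for each $i$, the window of $H_i$ contains the cell of $H_{i-1}$. The variables of different levels are independent, so \eqref{eq:local} tensorizes to a factor $\rho^d$. Averaging over the fixed variables and applying Jensen's inequality, we get $\|\E[f_0\mid\omega_0]\|\leqslant\rho^d\|f\|$. The triangle inequality completes the proof.
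\end{proof}

\section{A minor-free graph with three hidden sheets}\label{sec:graph}

\subsection{The graph}

Besides $d$ and $b$, fix an integer $D\geqslant2$ and a multiple $M$ of $10$ with $M\geqslant\max\{b^2W^2,D^2\}$. A \emph{block} is a copy of the grid graph on $\{0,\dots,M\}^2$. Its \emph{terminals} are the $2M+1$ vertices of the boundary path from $(0,M)$ through the origin to $(M,0)$. Take $12D^2$ blocks, and list their $L:=12D^2(2M+1)$ terminals block by block, along these paths. We use the construction of Section~\ref{sec:trees} with this value of $L$.

The \emph{strip} is the grid with columns $1,\dots,6N$ and rows $0,\dots,12W$, with row $0$ at the bottom. Columns $6u-5,\dots,6u$ belong to the point $u$. Join the $l$th terminal to every vertex of the top row whose column belongs to a point of the $l$th top cell. Drawing the blocks side by side above the strip gives a plane graph $G_0$ with the bottom row on its outer face. The graph $G=(V,E)$ is obtained from $G_0$ by joining any two vertices of the bottom row whose columns differ by at most $8$.

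The strip has $6Lb^2W(12W+1)=O(D^2M^2)$ vertices. Hence, with absolute constants,
\begin{equation}\label{eq:size}
|V|=\Theta(D^2M^2)\qquad\text{and}\qquad |E|\leqslant10|V|.
\end{equation}
It is well known that a planar graph with a bounded vortex excludes some complete minor, see~\cite{JW}. Here is a direct argument.

\begin{lemma}\label{lem:minor}
$G$ has no $K^{29}$ minor.
\end{lemma}
\begin{proof}
Consider the branch sets of a $K^h$ minor. At most four of them avoid the bottom row $v_1,\dots,v_{6N}$, because $G_0$ is planar. In each of the other branch sets, contract every component of the part off the bottom row onto an adjacent bottom vertex of the same branch set. Delete all remaining vertices off the bottom row. This turns $G_0$ into an outerplanar graph $O$ that contains the path $v_1\cdots v_{6N}$. Together with the added edges, $O$ has a $K^{h-4}$ minor.

Take a tree decomposition of $O$ with bags of size at most $3$. In each bag replace every $v_i$ by those of $v_i,\dots,v_{i+7}$ that exist. The bags containing a given vertex still form a subtree, since consecutive vertices of the path are adjacent in $O$. A bag that contained $v_i$ and $v_{i+1}$ now covers all added edges with left end $v_i$. We obtain a tree decomposition of the augmented graph with bags of size at most $24$, so $h-4\leqslant24$.
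\end{proof}

\subsection{The sheets}

Each node $\lambda\in\cN$ has three \emph{copies}, which are paths in the strip.
\begin{itemize}
\item The copies of a point $u$ are the three single bottom vertices in columns $6u-5$, $6u-4$ and $6u-3$.
\item The copies of a tap at $u$ are the three full columns $6u-2$, $6u-1$ and $6u$.
\item For an arc with ends $u<u'$ and $i\in\{0,1,2\}$, put $x=6u-i$ and $x'=6u'-2+i$. The $i$th copy rises in column $x$ from row $0$ to row $x'-x$, follows that row, and descends in column $x'$ to row $0$.
\end{itemize}
By Lemma~\ref{lem:tree}(c), these paths fit in the strip, and all copies of all nodes of $\cB$ are pairwise disjoint. If two nodes are adjacent in $\cB$, then each copy of one is joined to each copy of the other by an edge of $G$ between bottom vertices. This is the only use of the nonplanar edges.

For each $\lambda\in\cN$ choose, independently of everything else, a uniform bijection $\tau_\lambda$ from $\{0,1,2\}$ to the copies of $\lambda$. Put $\omega:=(\omega_0,\tau)$. For $s\in\{0,1,2\}$, \emph{sheet} $s$ consists of the paths $\tau_\lambda(s)$, $\lambda\in\cB$, and of one connecting edge, chosen by a fixed rule, for each edge of $\cB$. The sheets are three disjoint trees, determined by $\omega$. To \emph{attach} a terminal to sheet $s$ is to add the edge from the terminal to the top vertex of $\tau_\lambda(s)$, where $\lambda$ is the main tap of its top cell.

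For a pair $\sigma=(\sigma_1,\sigma_2)$ of distinct elements of $\{0,1,2\}$, let $V_\sigma$ be the set of vertices on the paths $\tau_\lambda(\sigma_1)$ and $\tau_\lambda(\sigma_2)$, $\lambda\in\cA$. By Lemma~\ref{lem:tree}(b), $V_\sigma$ meets each of the sheets $\sigma_1,\sigma_2$ in a subtree that contains all vertices used for attaching terminals. It misses the third sheet. The distribution of $V_\sigma$ does not depend on $\sigma$. The next proposition says that, for any fixed test, this remains nearly true given $\omega$.

\begin{proposition}\label{prop:sheets}
For every real function $f$ of vertex sets and any two pairs $\sigma,\sigma'$,
\[
\big\|\E[f(V_\sigma)-f(V_{\sigma'})\mid\omega]\big\|\leqslant2\varepsilon\|f(V_\sigma)\|.
\]
\end{proposition}
\begin{proof}
For each value of $\cA$, take the orthogonal decomposition $f(V_\sigma)=\sum_{J\subseteq\cN}f_J(\cA,\tau)$ in the variables $\tau_\lambda$. Then $f_J(\cA,\tau)=0$ unless $J\subseteq\cA$. For $J\neq\varnothing$ and fixed $\tau$, we may thus apply Proposition~\ref{prop:node} with any $\lambda\in J$. Averaging over $\tau$ gives $\|\E[f_J\mid\omega]\|\leqslant\varepsilon\|f_J\|$.

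For fixed $\omega_0$, the function $\E[f_J\mid\omega]$ depends only on the $\tau_\lambda$ with $\lambda\in J$ and has mean zero in each of them. These functions are therefore orthogonal, and
\[
\big\|\E[f(V_\sigma)\mid\omega]-\E[f_\varnothing\mid\omega_0]\big\|^2\leqslant\varepsilon^2\sum_{J\neq\varnothing}\|f_J\|^2\leqslant\varepsilon^2\|f(V_\sigma)\|^2 .
\]
Neither $f_\varnothing=\E[f(V_\sigma)\mid\cA]$ nor $\|f(V_\sigma)\|$ depends on $\sigma$, and the result follows.
\end{proof}

\section{When hidden sheets force large size}\label{sec:lb}

\subsection{One forest and three vertex sets}

A \emph{position} is a pair $z=(p,q)\in[M]^2$. In a block, the \emph{box} at $z$ is the vertex set $\{0,\dots,p-1\}\times\{0,\dots,q\}$. The \emph{hook} at $z$ is the path that goes straight from $(p,0)$ to $(p,q)$ and then straight to $(0,q)$. Write $(p',q')\preceq(p,q)$ if $p'\leqslant p$ and $q'\geqslant q$. Call $(p,q)$ \emph{good} if $p\leqslant0.9M$. A uniform position is good with probability $0.9$, and it is $\preceq$ a given good position with probability at most $0.9$.

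Split the blocks into $2D$ \emph{groups}, each consisting of $D$ \emph{sites} of six blocks. Give type $1$ to $D$ of the groups and type $2$ to the others. Independently of Sections~\ref{sec:trees} and~\ref{sec:graph}, make the following independent uniform choices:
\begin{itemize}
\item for each site $k$, a bijection $\pi_k$ from $\{\text{box},\text{hook}\}\times\{0,1,2\}$ to its blocks, and a position $\zeta_k$;
\item for $i=1,2$, a site $k_i$ of type $i$ and a position $z_i$.
\end{itemize}
The two blocks $Q_i:=\pi_{k_i}(\text{box},i)$ are \emph{special}.

\paragraph{Bob's input} The forest $F$ consists of the three sheets and the following edges.
\begin{itemize}
\item In a block $\pi_k(\text{box},s)$ that is not special, attach the origin to sheet $s$. Join every other vertex $(x,y)$ to its \emph{parent}, which is $(x,y-1)$ if $y>0$ and $(x-1,0)$ if $y=0$.
\item In a block $\pi_k(\text{hook},s)$, take the hook at $\zeta_k=(p,q)$ and attach its end $(p,0)$ to sheet $s$.
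\item In $Q_i$, take the hook at $z_i=(p,q)$. Attach $(p,0)$ to sheet $0$, attach $(0,q)$ to sheet $3-i$, and attach the origin to sheet $i$. Join every other vertex $(x,y)$ off the hook to a parent: as in the first case if $x<p$ and $y<q$, to $(x,y-1)$ if $y>q$, and to $(x-1,y)$ otherwise.
\end{itemize}
The only connections between sheets are the two special hooks, which join sheet $0$ to sheet $2$ and to sheet $1$. So $F$ is a forest.

\paragraph{Alice's inputs} An \emph{item} of a group consists of one of its blocks, a \emph{shape} (box or hook), and a position. Let $\cY$ be the set of vectors with one item for each group. For a vertex set $v$ and $y\in\cY$, we write $v\cup y$ for the union of $v$ with the boxes and hooks described by $y$.

An \emph{ordinary item for sheet $s$} is drawn as follows. Choose a site $k$ of the group and a shape uniformly, and take the block $\pi_k(\text{shape},s)$. The position is $\zeta_k$ for a hook, and is chosen uniformly for a box. All these draws use fresh randomness.

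Put $\sigma^0=(1,2)$, $\sigma^1=(1,0)$ and $\sigma^2=(0,2)$. For $t\in\{0,1,2\}$ we define a random vector $Y^t\in\cY$. For $i=1,2$, its item in the group of $k_i$ has block $Q_i$ and position $z_i$. This item is a box if $\sigma^t_i=i$, and a hook if $\sigma^t_i=0$. Every other group of type $i$ receives an ordinary item for sheet $\sigma^t_i$. Alice's three inputs are the sets $V_{\sigma^t}\cup Y^t$.

\begin{lemma}\label{lem:slack}
Fix $\omega$ and all of $\pi_k,\zeta_k,k_i,z_i$.
\begin{enumerate}
\item[(a)] Let $t\in\{1,2\}$ and let $v$ be a possible value of $V_{\sigma^t}$. Let $y\in\cY$ have the hook in $Q_{3-t}$ at $z_{3-t}$ and, in every other group of type $i$, a possible ordinary item for sheet $\sigma^t_i$. Then $S(v\cup y,F)=1$ if $y$ has a box in $Q_t$ at a position $\preceq z_t$, and $S(v\cup y,F)=0$ otherwise.
\item[(b)] $S(V_{\sigma^t}\cup Y^t,F)=1$ for $t=0,1,2$.
\end{enumerate}
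\end{lemma}
\begin{proof}
A box contains the parent of each of its vertices that has one. Thus an ordinary item in a block that is not special is connected in $F$ and attached to one of Alice's two subtrees. It does not change the number of components.

(a) Alice's sheets are $0$ and $t$, and the hook in $Q_{3-t}$ joins her two subtrees. So the slack is $0$ if $y$ does not use $Q_t$. Otherwise $y$ has a box in $Q_t$, say at $(p',q')$. Every vertex of the box is connected within the box to the origin, which is attached to sheet $t$, or to Bob's hook at $z_t=(p,q)$. If $p'>p$, the box meets the hook in a path containing $(p,0)$, which is attached to sheet $0$. If $p'\leqslant p$ and $q'<q$, it misses the hook. If $p'\leqslant p$ and $q'\geqslant q$, it meets the hook in a path that contains $(0,q)$ but not $(p,0)$. Only this last case gives a second component, since Alice misses sheet $3-t$.

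(b) For $t=1,2$ this is a case of (a). For $t=0$, Alice's sheets are $1$ and $2$. Her box in $Q_i$ splits into a part attached to sheet $i$ and a part attached to sheet $3-i$. Nothing joins her two subtrees, so there are exactly two components.
\end{proof}

\subsection{The items reveal little}

The two types play symmetric roles, and we carry out the analysis for type $1$. Let
\[
\xi:=\big((\pi_k,\zeta_k)_k,\;k_2,\;z_2\big),
\]
so that $F$ is determined by $\omega$, $\xi$ and $(k_1,z_1)$. For $t\in\{0,1\}$, define $Z^t$ like $Y^t$, except that \emph{every} group of type $1$ receives an ordinary item for sheet $1$. Given $\xi$ and $(k_1,z_1)=(k,z)$, the vector $Y^t$ is distributed as $Z^t$ conditioned on having a box at site $k$ and position $z$. For a function $h$ on $\cY$, a bar denotes the average under the uniform distribution.

\begin{lemma}\label{lem:items}
For $t\in\{0,1\}$ and every $h:\cY\to\mathbb R$,
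\[
\E\big(\E[h(Z^t)\mid\xi]-\overline h\,\big)^2\leqslant\frac4D\,\overline{h^2}.
\]
The same holds when one group of type $1$ is omitted from $\cY$ and from $Z^t$.
\end{lemma}
\begin{proof}
Let $Z$ be obtained from $Z^t$ by giving the item in $Q_2$ an independent uniform shape $\chi$. With probability $1/2$ this is its shape in $Z^t$. It therefore suffices to prove
\[
\E\big(\E[h(Z)\mid\xi,\chi]-\overline h\,\big)^2\leqslant\frac2D\,\overline{h^2}.
\]
Condition on the group $g$ of $k_2$, and regard $k_2,z_2,\chi$ as part of the data of that group. The pairs formed by the data of a group and its item are then independent over the groups, and each item is uniform.

Let $\psi$ be a function of mean zero of the item in a group other than $g$. Then $\E[\psi\mid\xi]=\frac1D\sum_kX_k$, where $X_k$ is the conditional mean when site $k$ is chosen. The $X_k$ are independent, so
\[
\|\E[\psi\mid\xi]\|^2\leqslant\frac1{D^2}\sum_k\E X_k^2\leqslant\frac1D\|\psi\|^2.
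\]
Let $h=\sum_Jh_J$ be the orthogonal decomposition over the groups. Given $g$, the functions $\E[h_J(Z)\mid\xi,\chi]$ are orthogonal. The squared norm of each is at most $\overline{h_J^2}$, and by tensorization it is at most $\overline{h_J^2}/D$ when $J\not\subseteq\{g\}$. For fixed $J\neq\varnothing$, the probability that $J=\{g\}$ is at most $1/D$. Averaging over $g$ and summing over $J\neq\varnothing$ proves the bound. Omitting a group of type $1$ changes nothing in the argument.
\end{proof}

\subsection{The contribution of one term}

Fix a term $(\alpha,\beta)$ and write $\alpha(v,y)$ for $\alpha(v\cup y)$. The \emph{skeleton} of $(v,y)$ is what remains when the positions of the boxes are forgotten. A skeleton is \emph{live} if $\alpha>0$ for some choice of these positions.

We say that $(v,y)$ has a \emph{corner} in a group if the following hold:
\begin{itemize}
\item $\alpha(v,y)>0$, and the item of that group is a box at a good position $z$;
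\item in every pair with the same skeleton and with $\alpha>0$, the position of that box is $\preceq z$.
\end{itemize}
Since $\preceq$ is a partial order, \emph{a skeleton admits at most one corner position in each group}. For a site $k$ and a position $z$, let $f_{k,z}(v,y):=\alpha(v,y)$ if $y$ has a box at site $k$ and position $z$ and $(v,y)$ has a corner in the group of $k$. Let $f_{k,z}(v,y):=0$ otherwise.

\begin{proposition}\label{prop:term}
Suppose that $\varepsilon\leqslant D^{-5/2}$. Then, for $t=1,2$,
\[
\E\big[\beta(F)f_{k_t,z_t}(V_{\sigma^t},Y^t)\big]-\E\big[\beta(F)f_{k_t,z_t}(V_{\sigma^0},Y^0)\big]\leqslant\frac{100}{D^{5/2}M^2}.
\]
\end{proposition}
\begin{proof}
By symmetry let $t=1$. Below, $k$ ranges over the $D^2$ sites of type $1$ and $z$ over the $M^2$ positions. We pass from one input to the other by changing first the items and then the sheets. Let $a_{k,z}$, $a'_{k,z}$ and $a''_{k,z}$ be the conditional expectations of
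\[
f_{k,z}(V_{\sigma^1},Y^1),\qquad f_{k,z}(V_{\sigma^1},Y^0),\qquad f_{k,z}(V_{\sigma^0},Y^0),
\]
given $\omega$, $\xi$ and $(k_1,z_1)=(k,z)$. Let $\beta_{k,z}$ be the corresponding value of $\beta(F)$. All four are nonnegative functions of $(\omega,\xi)$, and we must show that
\[
\Delta:=\sum_{k,z}\E\big[\beta_{k,z}(a_{k,z}-a''_{k,z})\big]\leqslant\frac{100}{\sqrt D}.
\]
Call $(k,z)$ \emph{useful} for $(\omega,\xi)$ if $\beta_{k,z}>0$ and $a_{k,z}>0$. Pairs that are not useful contribute at most $0$. Let $I_{k,z}$ be the indicator that $(k,z)$ is the only useful pair. As $\beta\leqslant2$, we have $\Delta\leqslant2(\Delta_1+\Delta_2+\Delta_3)$, where
\[
\Delta_1=\E\sum_{(k,z)\text{ useful}}(1-I_{k,z})a_{k,z},\quad
\Delta_2=\E\sum_{k,z}I_{k,z}|a_{k,z}-a'_{k,z}|,\quad
\Delta_3=\E\sum_{k,z}I_{k,z}|a'_{k,z}-a''_{k,z}|.
\]
A term vanishes on entries of slack $0$. So Lemma~\ref{lem:slack}(a) gives the following.
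\begin{enumerate}
\item[($*$)] Let $(k,z)$ be useful for $(\omega,\xi)$, and let $(v,y)$ be a possible value of $(V_{\sigma^1},Z^1)$ given $(\omega,\xi)$. If $\alpha(v,y)>0$, then $y$ has a box at site $k$, at a position $\preceq z$.
\end{enumerate}
Changing the positions of boxes preserves the set of possible values. Hence every possible live skeleton has a box at site $k$.

\medskip\noindent\emph{Several useful pairs.} Fix $(\omega,\xi)$. Suppose that $(k,z)$ and $(k',z')$ are useful and that $k,k'$ are in the same group. Since $a_{k',z'}>0$, some possible $(v,y)$ with $\alpha(v,y)>0$ has a box at site $k'$ and position $z'$. By ($*$), $k'=k$ and $z'\preceq z$. By symmetry $z'=z$. Distinct useful pairs therefore lie in distinct groups.

The vector $Z^1$ has a box at a given site of type $1$ with probability $1/(2D)$, independently over the groups. If there are $l\geqslant2$ useful pairs, then ($*$) shows that each has $a_{k,z}\leqslant(2D)^{1-l}$. Hence
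\[
\Delta_1\leqslant\max_{l\geqslant2}\,l(2D)^{1-l}=1/D .
\]

\medskip\noindent\emph{Changing the items.} Fix $\omega$; all probabilities in this step are conditional on it. Let $Y$ be uniform on $\cY$ and independent of $V_{\sigma^1}$. Let $\mu$ be the probability that the skeleton of $(V_{\sigma^1},Y)$ is live, and let $\nu$ be the probability over $\xi$ that a useful pair exists. We claim that
\begin{equation}\label{eq:munu}
\mu\nu\leqslant16/D.
\end{equation}
We may assume $\mu\geqslant1/D$. Let $h(y)$ be the probability that the skeleton of $(V_{\sigma^1},y)$ is live. Then $\overline{h^2}\leqslant\overline h=\mu$. If a useful pair exists, then $\E[h(Z^1)\mid\xi]\leqslant1/(2D)\leqslant\mu/2$ by ($*$). Lemma~\ref{lem:items} gives $\nu\mu^2/4\leqslant4\mu/D$, which is \eqref{eq:munu}.

Let $m_{k,z}:=2DM^2\,\E f_{k,z}(V_{\sigma^1},Y)$. This is the mean of $f_{k,z}(V_{\sigma^1},Y)$ given that $Y$ has a box at site $k$ and position $z$. Consider a skeleton that admits corner positions in exactly $l\geqslant1$ groups of type $1$; it is live. Given the skeleton, the positions of the boxes are independent and uniform. A corner in one of these $l$ groups requires that group's box to be exactly at its corner position, and the other $l-1$ boxes to be $\preceq$ theirs. The expected number of such corners is thus at most $l\,(0.9)^{l-1}/M^2\leqslant4/M^2$. Consequently,
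\begin{equation}\label{eq:mass}
\sum_{k,z}m_{k,z}\leqslant8D\mu .
\end{equation}

Now fix $(k,z)$ and the part of $\xi$ that belongs to the group of $k$. This fixes the item of that group, which is the same in $Y^0$ and $Y^1$. Let $h$ be the mean of $f_{k,z}$ over $V_{\sigma^1}$, as a function of the remaining items. Then $a_{k,z}=\E[h(Z^1)\mid\xi]$ and $a'_{k,z}=\E[h(Z^0)\mid\xi]$. By Lemma~\ref{lem:items}, the mean square of their difference is at most $16\,\overline{h^2}/D\leqslant16\,\overline h/D$. The block $\pi_k(\text{box},1)$ is uniform in its site, so $\overline h$ averages to $m_{k,z}$. Hence $\E(a_{k,z}-a'_{k,z})^2\leqslant16m_{k,z}/D$.

Since $\sum_{k,z}\E I_{k,z}\leqslant\nu$, the Cauchy--Schwarz inequality with \eqref{eq:mass} and \eqref{eq:munu} gives
\[
\E\sum_{k,z}I_{k,z}|a_{k,z}-a'_{k,z}|\leqslant\sqrt{\nu\cdot128\mu}\leqslant\sqrt{2048/D}.
\]
This holds for each $\omega$, so $\Delta_2\leqslant46/\sqrt D$.

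\medskip\noindent\emph{Changing the sheets.} Fix $\xi$ and $k$, and let $\omega$ vary. Let $h_z(v)$ be the conditional mean of $f_{k,z}(v,Y^0)$ given $\xi$ and $(k_1,z_1)=(k,z)$. We may use the same ordinary items for all $z$. The skeleton is then the same for all $z$, and at most one $z$ gives a corner. Thus $\sum_zh_z(v)^2\leqslant\sum_zh_z(v)\leqslant1$ for every $v$. Moreover,
\[
a'_{k,z}-a''_{k,z}=\E[h_z(V_{\sigma^1})-h_z(V_{\sigma^0})\mid\omega].
\]
Proposition~\ref{prop:sheets} yields $\sum_z\E(a'_{k,z}-a''_{k,z})^2\leqslant4\varepsilon^2$. As $\sum_zI_{k,z}\leqslant1$, the Cauchy--Schwarz inequality bounds the contribution of each $k$ by $2\varepsilon$. So $\Delta_3\leqslant2\varepsilon D^2\leqslant2/\sqrt D$.

\medskip
Altogether, $\Delta\leqslant2(1+46+2)/\sqrt D\leqslant100/\sqrt D$.
\end{proof}

\subsection{Summing over the terms}

\begin{proposition}\label{prop:count}
If $\varepsilon\leqslant D^{-5/2}$, then the number of terms in Lemma~\ref{lem:terms} satisfies $R\geqslant D^{5/2}M^2/400$.
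\end{proposition}
\begin{proof}
Let $f^j_{k,z}$ be the functions associated with the term $(\alpha_j,\beta_j)$, and let $t\in\{1,2\}$. Suppose that $z_t$ is good and $\alpha_j(V_{\sigma^t},Y^t)\beta_j(F)>0$. By Lemma~\ref{lem:slack}(a), $\alpha_j$ vanishes on every pair with the same skeleton whose box in $Q_t$ is at a position $\not\preceq z_t$. So $(V_{\sigma^t},Y^t)$ has a corner in the group of $k_t$. By Lemmas~\ref{lem:terms} and~\ref{lem:slack}(b),
\begin{equation}\label{eq:lower}
\sum_j\E\big[\beta_j(F)f^j_{k_t,z_t}(V_{\sigma^t},Y^t)\big]\geqslant0.9\cdot0.9=0.81 .
\end{equation}

On $(V_{\sigma^0},Y^0)$, the sum $f^j_{k_1,z_1}+f^j_{k_2,z_2}$ is at most $\alpha_j$, unless there are corners in the groups of both $k_1$ and $k_2$. In that case it is at most $\alpha_j+1$. The skeleton of $(V_{\sigma^0},Y^0)$ is independent of $(z_1,z_2)$, so that case has probability at most $M^{-4}$. The slack of this input is $1$, and hence
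\begin{equation}\label{eq:upper}
\sum_j\sum_{t=1}^2\E\big[\beta_j(F)f^j_{k_t,z_t}(V_{\sigma^0},Y^0)\big]\leqslant1+\frac{2R}{M^4}.
\end{equation}
Combining \eqref{eq:lower}, \eqref{eq:upper} and Proposition~\ref{prop:term}, and using $M\geqslant D^2$, we obtain
\[
1.62\leqslant1+\frac{2R}{M^4}+\frac{200R}{D^{5/2}M^2}\leqslant1+\frac{202R}{D^{5/2}M^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $d$, take $b=\lceil\rho^{-2d}\rceil$ and $D=\lfloor\rho^{-d/3}\rfloor$. Then $2\leqslant D\leqslant b$ and
\[
\varepsilon\leqslant(3d+3)\rho^d\leqslant\rho^{5d/6}\leqslant D^{-5/2}.
\]
We have $W=(8b^2)^d=2^{O(d^2)}$. By \eqref{eq:size}, the choice $M=10b^2W^2$ gives a graph with at most $2^{Cd^2}$ vertices, for an absolute constant $C$.

Given a large $n$, let $d=\lfloor\sqrt{(\lg n)/C}\rfloor$, and let $M$ be the largest multiple of $10$ for which $G$ has at most $n$ vertices. Then $M\geqslant10b^2W^2$, and $D^2M^2=\Omega(n)$ by \eqref{eq:size}. With $r=\nnegrk(S)$, Lemma~\ref{lem:terms} and Proposition~\ref{prop:count} give $r\lceil\lg(10rn)\rceil=\Omega(n\sqrt D)$. Since $D\leqslant n$, it follows that $r=\Omega(n\sqrt D/\lg n)$. Now $D=2^{\Omega(\sqrt{\lg n})}$, so Lemma~\ref{lem:forest} yields
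\[
\xc(\SPAN(G))\geqslant r-10n\geqslant n\cdot2^{\delta\sqrt{\lg n}}
\]
for some absolute $\delta>0$ and all large $n$. By Lemma~\ref{lem:minor}, $G$ has no $K^{29}$ minor. To reach exactly $n$ vertices, add pendant vertices inside a face of a block. This preserves the stated form of the graph, the absence of a $K^{29}$ minor, and the spanning tree polytope up to affine isomorphism.
\end{proof}

\section{Concluding remarks}

Let $H$ be a fixed graph that has $K^{29}$ as a minor. By Theorem~\ref{thm:main} and~\cite{AFHJW}, the largest extension complexity of the spanning tree polytope of an $n$-vertex $H$ minor-free graph lies between $n\cdot2^{\Omega(\sqrt{\lg n})}$ and $O(n^{3/2})$. In the protocol model of~\cite{FGGT}, the players need $\Omega(\sqrt{\lg n})$ bits beyond the $\lg n$ that it takes to name an edge. We do not know whether they need $\Omega(\lg n)$ further bits. Our construction cannot show this, because each level lowers the correlation by a constant factor while multiplying the length by $8b^2$, and $b$ has to grow as the correlation falls.

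We made no effort to optimize the number $29$, and it would be interesting to know for which $H$ a linear bound holds. Our sheets cross one another an unbounded number of times inside the vortex, so the argument does not apply to graphs on a fixed surface. We leave open whether those have formulations of linear size, as predicted by Conjecture~1 of~\cite{FHJP}.

\end{document}
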